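# Estimation under the Bandwagon Effect: Optimal Rates, and Why One Crowd Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who see an item's average rating tend to follow it. In a standard model of this *bandwagon effect*, the $i$'th user puts weight $\lambda_i$ on the true preference and the remaining weight on the displayed average. Knyazev and Oosterhuis proved that the sample mean can only be consistent if $\sum_i\lambda_i^2=\infty$, and left open whether the effect can be corrected robustly.

We determine what any estimator can achieve. If the $\lambda_i$ are known up to a relative error $\epsilon$, the optimal expected squared error after $n$ ratings is of the order of $1/\sum_{i\le n}\lambda_i^2$ plus $\epsilon^2$ times that of the sample mean. For $\epsilon=0$, a consistent estimator exists exactly when $\sum_i\lambda_i^2=\infty$. For every $\epsilon>0$, one exists exactly when $\sum_i\lambda_i/i=\infty$, that is, only when the uncorrected mean is already consistent. However, splitting the users into two isolated groups restores the first threshold and its rate of convergence, even if the $\lambda_i$ are only known up to constant factors.

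## 1 Introduction

Recommender systems infer preferences from ratings and then display those ratings to later users. This feedback lets early, random opinions persist, so that the same item can end up with very different scores in otherwise identical populations [9].

Knyazev and Oosterhuis [8] showed, in a model based on that of Xie et al. [13, 14], that the resulting problem is one of convergence. The sample mean stays unbiased, but their main theorem [8, Thm. A.6] states that its consistency requires $\sum_i\lambda_i^2=\infty$. They also proposed corrected estimators that take the $\lambda_i$ as input. In their simulations, much of the benefit was lost when this input was misestimated.

These findings concern particular estimators. They do not reveal whether a better estimator could succeed, or whether the ratings lack the necessary information.

In this work, we answer that question for every sequence $\lambda$ allowed by the model. We first extend the necessary condition of [8] to all estimators. Our main theorem then gives matching finite-sample upper and lower bounds on the error when $\lambda$ is known approximately. The lower bound shows that sensitivity to misestimation cannot be avoided with a single sequence of ratings. Finally, we prove that two independent sequences are enough to avoid it.

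## 2 Related Work

### 2.1 Convergence of the Sample Mean

Xie and colleagues proved convergence of the displayed average when $\inf_i\lambda_i>0$, along with concentration bounds for weighted averages [13–15]. The process is also known in probability as the generalized binomial model of Drezner and Farnum [4]. Heyde [6] identified its phase transition for constant weights. James, James and Qi [7] gave limit theorems for varying weights, including the criterion $\sum_i\lambda_i/i=\infty$ for the strong law of large numbers; see also [12]. This criterion and the martingale behind it are not new, and we only reprove them for completeness.

### 2.2 Inference from Dependent Interactions

The closest work is [8], whose affine estimator we modify and whose user bins, inspired by Salganik et al. [9], we reuse. Xie et al. [15] showed that maximum likelihood overfits when all herding weights are free, and therefore fit a constant weight. Consistent estimators are also known for the constant memory parameter of the elephant random walk [2] and for the bias parameters of interacting urns [10]. To our knowledge, no earlier work gives lower bounds for all estimators in the present model, or rates under misestimated weights.

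Our lower bound adapts the integration by parts behind the van Trees inequality [5]. Data-dependent weights in such inequalities go back to Bobrovsky et al. [3]. Our two-bin estimator fits a line through two group summaries, in the spirit of Wald [11]. Its analysis rules out concentration of the sample mean through a conditional normal approximation, an idea familiar from urn models [1].

## 3 Background

### 3.1 Preliminaries

An item has a true preference $p\in(0,1)$ and receives ratings $r_1,r_2,\ldots\in\{0,1\}$. We write $\bar p_n=\frac1n\sum_{i\le n}r_i$ and $\bar p_0=0$. An estimator $\hat p_n$ is any function of the first $n$ ratings. It is *consistent* at given parameter values if $\hat p_n\to p$ in probability, and its *error* is $\mathbb E[(\hat p_n-p)^2]$.

We write $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from zero and infinity. We write $X_n=O_P(y_n)$ if $\lim_{t\to\infty}\limsup_n P(|X_n|>ty_n)=0$.

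### 3.2 A Formal Model of Bandwagon Misestimation

Following [8], the ratings obey
$$q_n:=P(r_n=1\mid r_1,\dots,r_{n-1})=\lambda_np+(1-\lambda_n)\bar p_{n-1},\tag{1}$$
where $\lambda$ is *admissible*: $1=\lambda_1\ge\lambda_2\ge\dots\ge0$.

The platform holds a fixed admissible estimate $\hat\lambda$. For $\epsilon\in[0,\frac12]$, the sequences compatible with it are
$$\mathcal C(\hat\lambda,\epsilon)=\{\lambda\text{ admissible}:\ |\lambda_i-\hat\lambda_i|\le\epsilon\hat\lambda_i\text{ for all }i\}.$$
Our results use three quantities:
$$A_n(\lambda)=\sum_{i=1}^n\lambda_i^2,\qquad \pi_n(\lambda)=\prod_{i=2}^n\Big(1-\frac{\lambda_i}{i}\Big),\qquad B_n(\lambda)=\sum_{k=1}^n\Big(\frac{\pi_n(\lambda)}{k\,\pi_k(\lambda)}\Big)^2 .$$
By Lemma A.1, $B_n$ is the order of the error of the sample mean:
$$\tfrac{\lambda_2}{3}\,p(1-p)B_n\le\mathbb E[(\bar p_n-p)^2]\le p(1-p)B_n.\tag{2}$$

## 4 Theoretical Analysis: The Limits of Correction

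We begin with known $\lambda$. Theorem A.3 proves that if $\sum_i\lambda_i^2<\infty$, no estimator is consistent at two different values of $p$. The converse follows from [8, Thm. A.14] by choosing the weights there to be $\lambda_i^2$, and also from Section 5.1. Hence:
$$\text{some estimator is consistent for all }p\iff\sum_i\lambda_i^2=\infty.\tag{3}$$
The condition that [8] found for the sample mean is thus the exact boundary of the estimation problem.

Our main result quantifies this boundary and allows misestimation. Define
$$\rho_n(\lambda,\epsilon)=\frac1{A_n(\lambda)}+\epsilon^2B_n(\lambda).$$
Theorem A.8 proves that there is an absolute constant $c>0$ such that, for every admissible $\hat\lambda$, every $\epsilon\in[0,\frac12]$ and every $n\ge2$:
$$\boxed{\;c\,\hat\lambda_2\;\le\;\inf_{\hat p_n}\ \sup_{p\in(0,1),\ \lambda\in\mathcal C(\hat\lambda,\epsilon)}\ \frac{\mathbb E_{p,\lambda}[(\hat p_n-p)^2]}{\rho_n(\lambda,\epsilon)}\;\le\;128.\;}\tag{4}$$
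The first term of $\rho_n$ is the cost of noise. The second shows that knowing $\lambda$ to relative accuracy $\epsilon$ can shrink the worst-case error of the sample mean by a factor of order $\epsilon^2$, but no further. For fixed $\epsilon>0$, it does not improve the rate.

The same holds for consistency, even without any uniformity requirement. Theorem A.6 proves that for every $\epsilon\in(0,\frac12]$:
$$\text{some estimator is consistent for all }p\text{ and all }\lambda\in\mathcal C(\hat\lambda,\epsilon)\iff\sum_i\frac{\hat\lambda_i}{i}=\infty.\tag{5}$$
The right-hand side is precisely the condition under which the sample mean is consistent.

A single unknown parameter suffices to cause this. With $a_k=\pi_k(\hat\lambda)$ and $\theta\ge0$, consider
$$\lambda^\theta_1=1,\qquad\lambda_k^\theta=\hat\lambda_k\,\frac{a_{k-1}}{a_{k-1}+\theta}\quad(k\ge2).\tag{6}$$
Under $(p,\lambda^\theta)$, Lemma A.4 gives, for $n\ge m$,
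$$\mathbb E[\bar p_n\mid\bar p_m]=\bar p_m+(a_m-a_n)\,\frac{p-\bar p_m}{a_m+\theta}.$$
The entire expected future of the average depends on $(p,\theta)$ only through one ratio. A strong pull towards a nearby $p$ therefore looks like a weaker pull towards a more distant $p$. Which pairs are confused depends on the random value of $\bar p_m$. For this reason, Proposition A.5 perturbs the parameters in a direction chosen by the ratings themselves.

## 5 Bandwagon Effect Mitigation

### 5.1 Correcting a Single Sequence

The upper bound in Equation 4 is attained by restricting the affine estimator of [8] to the later half of the available information. Let $m$ be the smallest integer with $A_m(\hat\lambda)\ge\frac12A_n(\hat\lambda)$, and set
$$\hat p_n^{\,\mathrm{win}}=\frac{\sum_{i=m}^n\hat\lambda_i\big(r_i-(1-\hat\lambda_i)\bar p_{i-1}\big)}{\sum_{i=m}^n\hat\lambda_i^2}.\tag{7}$$
This estimator does not need $\epsilon$. Theorem A.7 proves that its error is at most $9/(4A_n(\lambda))+128\epsilon^2B_n(\lambda)$.

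For known $\lambda$, the most reliable method in the experiments of [8] was maximum likelihood, for which no guarantee was given. Proposition A.9 shows that the exact maximizer has error at most $4/A_n$. By Equation 4, this is the optimal order.

### 5.2 Correcting with Two Bins

To do better than Equation 4, the platform must collect different data. Suppose users are split into two bins, each displaying only its own average. We model the bins as independent copies of Equation 1 with the same $p$ and $\lambda$, each with $n$ ratings.

The two averages are then pulled towards the same point with the same strength, but from different positions. Comparing their drifts eliminates the strength. Choose $m<n$ and deterministic weights $\omega_{m+1},\dots,\omega_n\ge0$ with $\sum_i\omega_i^2=1$. For bin $j\in\{1,2\}$, let
$$X_j=\bar p^{(j)}_m,\qquad Y_j=\sum_{i=m+1}^n\omega_i\big(r_i^{(j)}-\bar p_{i-1}^{(j)}\big).$$
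We estimate $p$ by the point where the line through $(X_1,Y_1)$ and $(X_2,Y_2)$ predicts zero drift:
$$\hat p_n^{\,\mathrm{bin}}=\begin{cases}\dfrac{X_2Y_1-X_1Y_2}{Y_1-Y_2}&\text{if }|Y_1-Y_2|\ge1,\\[2mm] \frac12(X_1+X_2)&\text{otherwise.}\end{cases}\tag{8}$$

Take $m$ as in Section 5.1 and $\omega_i\propto\hat\lambda_i$. If $\sum_i\lambda_i^2=\infty$ and $\lambda_i\asymp\hat\lambda_i$, with arbitrary unknown constants, Corollary A.12 proves
$$\hat p_n^{\,\mathrm{bin}}-p=O_P\big(A_n(\lambda)^{-1/2}\big).\tag{9}$$
By Theorem A.3, neither the condition nor the worst-case rate can be improved with any fixed number of bins, even if $\lambda$ is known.

Without any estimate of $\lambda$, one can take $m=\lceil n/2\rceil$ and equal weights. This still attains Equation 9 whenever $\lambda_i\asymp i^{-\alpha}$ with $0\le\alpha<\frac12$.

## 6 Examples and Results

The table lists orders of the squared error for several sequences, with $0<\beta<1$. The entries follow from $\pi_n\asymp\exp(-\sum_{i\le n}\lambda_i/i)$. The last column holds in probability.

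| $\lambda_i$ | Sample mean | One bin, accuracy $\epsilon$ | Two bins |
|---|---|---|---|
| $\alpha+(1-\alpha)\beta^{i-1}$, $\frac12<\alpha\le1$ | $1/n$ | $1/n$ | $1/n$ |
| same, $\alpha=\frac12$ | $(\ln n)/n$ | $(1+\epsilon^2\ln n)/n$ | $1/n$ |
| same, $0<\alpha<\frac12$ | $n^{-2\alpha}$ | $1/n+\epsilon^2n^{-2\alpha}$ | $1/n$ |
| $1/(1+\ln i)$ | $(\ln n)^{-2}$ | $(\ln n)^2/n+\epsilon^2(\ln n)^{-2}$ | $(\ln n)^2/n$ |
| $i^{-\alpha}$, $0<\alpha<\frac12$ | $1$ | $n^{2\alpha-1}+\epsilon^2$ | $n^{2\alpha-1}$ |
| $i^{-1/2}$ | $1$ | $1/\ln n+\epsilon^2$ | $1/\ln n$ |
| $i^{-\alpha}$, $\alpha>\frac12$ | $1$ | $1$ | $1$ |

The weak setting of [8] is the first row with $\alpha=0.6$. Here the sample mean already has the optimal rate, which agrees with their observation that corrections brought little gain.

Their strong setting is the third row with $\alpha=0.1$. Exact knowledge of $\lambda$ improves the error from $n^{-0.2}$ to $n^{-1}$. Any fixed $\epsilon>0$ returns the worst case to $n^{-0.2}$, while a second bin recovers $n^{-1}$.

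## 7 Discussion

Our results separate two obstacles. When $\sum_i\lambda_i^2<\infty$, the ratings contain too little information about $p$, and no fixed number of bins helps. When $\sum_i\lambda_i^2=\infty$ but $\sum_i\lambda_i/i<\infty$, the information is present but confounded with the strength of the effect. A second bin removes this confounding.

The results have limitations. The constant $c$ in Equation 4 is very small, and the two sides also differ by the factor $\hat\lambda_2$, which matters if already the second user conforms almost completely. The bounds involving $\epsilon$ need not apply if $\lambda$ is known to lie exactly in a parametric family that excludes Equation 6. Finally, the two-bin guarantee is asymptotic and assumes that both bins share the same $\lambda$.

## 8 Conclusion

We strengthened a necessary condition for the consistency of one estimator into the optimal finite-sample rate over all estimators, under both exact and approximate knowledge of the bandwagon effect. With one sequence of ratings, any fixed relative uncertainty about the effect prevents a better worst-case rate than that of the sample mean. With two sequences, the rate for a known effect is attainable. Future work could examine whether such splitting is equally effective for nonlinear or personalized bandwagon models.

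## A Appendix

Let $\xi_k=r_k-q_k$. These are martingale differences with $|\xi_k|\le1$ and conditional variance $q_k(1-q_k)\le\frac14$. We often use that $\pi_k$ is nonincreasing and that $k\pi_k\ge1$ is nondecreasing.

**Lemma A.1 (Sample mean; cf. [7, 8]).** *For admissible $\lambda$:*

*(a) $(\bar p_n-p)/\pi_n=\sum_{k\le n}\xi_k/(k\pi_k)$.*

*(b) Equation 2 holds.*

*(c) $\bar p_n$ and $q_n$ converge almost surely to a common limit, and $\bar p_n$ is consistent if and only if $\sum_i\lambda_i/i=\infty$.*

*(d) If $1\le m\le n$ and $\sum_{i=m+1}^n\lambda_i^2\le K^2m$ with $K>0$, then $\pi_n\ge4^{-K}\pi_m$.*

*Proof.* (a) Iterate $\bar p_k-p=(1-\lambda_k/k)(\bar p_{k-1}-p)+\xi_k/k$.

(b) Let $v=p(1-p)$ and $V_k=\mathbb E[(\bar p_k-p)^2]$. By (a), it suffices to show $\lambda_2v/3\le\mathbb E[\xi_k^2]\le v$. As $\mathbb E[q_k]=p$, we have $\mathbb E[\xi_k^2]=v-(1-\lambda_k)^2V_{k-1}$. This gives the upper bound and, as $V_1=v$, the lower bound for $k\le2$. The recursion in (a) now yields
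$$V_k=\frac{(k-1)(k+1-2\lambda_k)}{k^2}V_{k-1}+\frac v{k^2}.$$
Hence $v-V_2=\lambda_2v/2$ and $v-V_k\ge(1-k^{-2})(v-V_{k-1})$. Since $\prod_{k\ge3}(1-k^{-2})=\frac23$, we get $\mathbb E[\xi_k^2]\ge v-V_{k-1}\ge\lambda_2v/3$ for $k\ge3$.

(c) If the series diverges, then $\pi_n\downarrow0$. As $\sum_k\xi_k/k$ converges almost surely, Kronecker's lemma and (a) give $\bar p_n\to p$, and so $q_n\to p$.

Otherwise $\pi_\infty>0$ and $\lambda_n\to0$. The martingale in (a) is then bounded in $L^2$, so $\bar p_n$ converges and $q_n-\bar p_n\to0$. Since $V_n\ge v\pi_\infty^2$ and $\bar p_n$ is bounded, it is inconsistent.

(d) By Cauchy–Schwarz, $\sum_{i=m+1}^n\lambda_i/i\le K$. Now use $1-x\ge4^{-x}$ on $[0,\frac12]$. ∎

Define the events
$$H=\{r_1=1,\ r_2=0\},\qquad G_n(\eta)=H\cap\{\eta\le\bar p_k\le1-\eta\text{ for }2\le k\le n\}.$$
Note that $P(H)=\lambda_2p(1-p)$.

**Lemma A.2 (Distance from the boundary).** *Let $\gamma>0$ and $p\in[\gamma,1-\gamma]$.*

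*(a) If $\lambda_2>0$ and $0<\eta<\frac12$, then $P(G_n(\eta)\mid H)\ge1-1/(\gamma\ln(1/\eta))$ for all $n\ge2$.*

*(b) If $\sum_i\lambda_i=\infty$, then $\lim_n\bar p_n\in(0,1)$ almost surely.*

*Proof.* Let $S_k=k\bar p_k$. Once both rating values have occurred, define
$$Z_k=p\sum_{j=S_k}^{k-1}\frac1j+(1-p)\sum_{j=k-S_k}^{k-1}\frac1j\ \ge\ p\ln\frac1{\bar p_k}+(1-p)\ln\frac1{1-\bar p_k}.$$
The conditional mean of $Z_{k+1}-Z_k$ is
$$\frac1k-\frac{p\,q_{k+1}}{S_k}-\frac{(1-p)(1-q_{k+1})}{k-S_k}=-\frac{\lambda_{k+1}(p-\bar p_k)^2}{k\,\bar p_k(1-\bar p_k)}\le0.$$
Thus $Z$ is a nonnegative supermartingale. On $H$ we have $Z_2=1$, and leaving $[\eta,1-\eta]$ forces $Z_k\ge\gamma\ln(1/\eta)$. The maximal inequality gives (a).

For (b), the probability that all ratings are equal is at most $\prod_{i\ge2}(1-\gamma\lambda_i)=0$. So $Z$ is eventually defined, and as a nonnegative supermartingale it is almost surely bounded. ∎

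**Theorem A.3 (Necessary condition for all estimators).** *Let $\lambda$ be known, and observe $n$ ratings in each of a fixed number $b\ge1$ of independent bins.*

*(a) If $\sum_i\lambda_i^2<\infty$, no estimator is consistent at two different values of $p$.*

*(b) If $\sum_i\lambda_i^2=\infty$, no estimator satisfies $\sup_{p\in[1/4,3/4]}P_p(|\hat p_n-p|\ge\frac12A_n^{-1/2})\to0$.*

*Proof.* If $\lambda_2=0$, each bin repeats its first rating. There are then $2^b$ possible outcomes, each with positive probability under every $p$, and (a) follows.

Let $\lambda_2>0$, $p,p'\in[\gamma,1-\gamma]$ and $\eta=e^{-2/\gamma}\le\gamma$. In one bin, let $\ell_k$ be the likelihood ratio of $p'$ to $p$ after $k$ ratings. Then $\mathbb E_p[\ell_2^2\mathbf 1_H]\le1/\gamma$. For $k\ge3$, on $G_{k-1}(\eta)$,
$$\mathbb E_p\big[(\ell_k/\ell_{k-1})^2\mid r_1,\dots,r_{k-1}\big]=1+\frac{\lambda_k^2(p-p')^2}{q_k(1-q_k)}\le1+\frac{2\lambda_k^2(p-p')^2}\eta.$$
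Therefore $\mathbb E_p[\ell_n^2\mathbf 1_{G_n(\eta)}]\le\gamma^{-1}\exp(2(p-p')^2A_n/\eta)$.

By Lemma A.2, $G_n(\eta)$ occurs in all bins with $P_{p'}$-probability at least $2^{-b}$. For $J=\{|\hat p_n-p|\ge|p-p'|/2\}$, Cauchy–Schwarz gives
$$2^{-b}\le P_{p'}(J^c)+P_p(J)^{1/2}\,\gamma^{-b/2}\exp\big(b(p-p')^2A_n/\eta\big).$$
On $J^c$ we have $|\hat p_n-p'|>|p-p'|/2$. In (a), consistency at both $p$ and $p'$ would thus make the right-hand side vanish. For (b), take $\gamma=\frac14$, $p=\frac12$ and $p'=\frac12+A_n^{-1/2}$. ∎

In the next two statements, $a_k=\pi_k(\hat\lambda)$ and $A_k=A_k(\hat\lambda)$. We also set
$$d_k=\frac1{k(a_k+\theta)},\qquad M_0=0,\qquad M_k=\frac{p-\bar p_k}{a_k+\theta}\quad(k\ge1).$$

**Lemma A.4 (A confounded family).** *The sequence $\lambda^\theta$ of Equation 6 is admissible, and $\pi_k(\lambda^\theta)=(a_k+\theta)/(1+\theta)$. Under $(p,\lambda^\theta)$, for all $k\ge1$ and with the ratings held fixed in the derivatives,*
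$$M_k-M_{k-1}=-d_k\xi_k,\qquad\partial_pq_k=\lambda_k^\theta,\qquad\partial_\theta q_k=-\lambda_k^\theta M_{k-1}.\tag{10}$$
*Moreover,*
$$\sum_{j=2}^n\frac{\hat\lambda_j}{ja_j}\le\frac1{a_n},\qquad\sum_{j=2}^n\frac{A_{j-1}}{(ja_j)^2}\le\frac2{a_n^2}.\tag{11}$$

*Proof.* The factor $a_{k-1}/(a_{k-1}+\theta)\le1$ is nonincreasing in $k$, which gives admissibility. For $k\ge2$ we have $1-\lambda_k^\theta/k=(a_k+\theta)/(a_{k-1}+\theta)$, so the product telescopes. Lemma A.1(a) then gives the first identity in Equation 10. The other two follow by differentiating $q_1=p$ and $q_k=\bar p_{k-1}+\lambda_k^\theta(p-\bar p_{k-1})$.

The first sum in Equation 11 telescopes, as $\hat\lambda_j/(ja_j)=1/a_j-1/a_{j-1}$. For the second, the averages $\beta_j=A_j/j$ are nonincreasing with $\beta_1=1$, and
$$\frac{A_{j-1}}{j^2}\le\frac{A_{j-1}}{j(j-1)}=\beta_{j-1}-\beta_j+\frac{\hat\lambda_j^2}j.$$
Divide by $a_j^2$ and sum, using $a_j\ge a_n$, $\hat\lambda_j^2\le\hat\lambda_j$ and the first bound. ∎

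Let $w$ and $w_h$ be the density $30x^2(1-x)^2$ on $[0,1]$, rescaled to $[\frac14,\frac13]$ and $[0,h]$ respectively. Both vanish at their endpoints, and
$$\int (w')^2/w=40\cdot12^2,\qquad\int(w_h')^2/w_h=40/h^2.$$

**Proposition A.5 (Lower bounds on the average error).** *There is an absolute $c_0>0$ such that the following holds. Let $\hat\lambda_2>0$, $n\ge2$, $0<h\le a_n/2$ and $\sigma^2=\sum_{k\le n}(ka_k)^{-2}$. Every estimator satisfies*
$$\int\mathbb E_{p,\hat\lambda}[(\hat p_n-p)^2]\,w(p)\,dp\ \ge\ c_0\hat\lambda_2/A_n,\tag{12}$$
$$\iint\mathbb E_{p,\lambda^\theta}[(\hat p_n-p)^2]\,w(p)w_h(\theta)\,dp\,d\theta\ \ge\ c_0\hat\lambda_2h^2\sigma^2.\tag{13}$$

*Proof.* All constants below are absolute. In the first two steps, fix $p\in[\frac14,\frac13]$ and $\theta\in[0,h]$, and let $Q=P_{p,\lambda^\theta}(\cdot\mid H)$. Under $Q$, the $\xi_k$ with $k\ge3$ remain martingale differences. We have $\sigma\ge1$ and
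$$\frac{\hat\lambda_2}8\le P_{p,\lambda^\theta}(H)\le\hat\lambda_2,\qquad\frac2{3ka_k}\le d_k\le\frac1{ka_k}\le1\quad(k\le n).\tag{14}$$

*Step 1: the size of $M_n$.* Under $Q$, $M_n=M_2-\sum_{k=3}^nd_k\xi_k$, where $M_2$ is constant and $\frac19\le|M_2|\le\frac12$.

With $\eta_0=e^{-8}$, Lemma A.2 gives $Q(G_n(\eta_0))\ge\frac12$. Hence $\mathbb E_Q[\xi_k^2]\ge\eta_0/4$ for $3\le k\le n$. The first two terms of $\sigma^2$ have a sum in $[1,2]$, so for some $c_1>0$,
$$c_1\sigma^2\le\mathbb E_Q[M_n^2]\le\sigma^2.$$
Azuma's inequality gives $Q(|M_n-M_2|>t)\le2e^{-t^2/(2\sigma^2)}$, and thus $\mathbb E_Q[M_n^4]\le(3\sigma)^4$. By Hölder's inequality, for some $c_2>0$,
$$\mathbb E_Q|M_n|\ge\frac{\mathbb E_Q[M_n^2]^{3/2}}{\mathbb E_Q[M_n^4]^{1/2}}\ge2c_2\sigma.$$
Fix an absolute $\eta\le\eta_0$ with $4/\ln(1/\eta)\le c_2^2$, and let $G=G_n(\eta)$. By Lemma A.2 and Cauchy–Schwarz, $\mathbb E_Q[\mathbf 1_{G^c}|M_n|]\le c_2\sigma$. Consequently,
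$$Q(G)\ge\tfrac12,\qquad\mathbb E_Q[\mathbf 1_G|M_n|]\ge c_2\sigma.\tag{15}$$
The set $G$ of rating sequences does not depend on $(p,\theta)$.

*Step 2: a direction with little information.* For a sequence in $G$, the likelihood $L(p,\theta)$ is smooth and positive. Define
$$u_k=\frac{\lambda_k^\theta\xi_k}{q_k(1-q_k)},\qquad U_j=\sum_{k\le j}u_k,$$
except that for $k\ge3$ we set $u_k=0$ when $\bar p_{k-1}\notin[\eta,1-\eta]$. This exception never applies on $G$.

On $H$, $u_1=1/p$ and $u_2=-1/(1-p)$, so $|U_1|,|U_2|\le4\le1/\eta$. For $k\ge3$, the $u_k$ are martingale differences under $Q$ with $|u_k|\le\hat\lambda_k/\eta$. Therefore
$$\mathbb E_Q[U_j^2]\le A_j/\eta^2.\tag{16}$$

Consider the data-dependent derivative $D=M_n\partial_p+\partial_\theta$. Direct differentiation gives $Dp=M_n$ and $DM_n=0$. By Equation 10, on $G$ we have $\partial_p\ln L=U_n$ and
$$D\ln L=\sum_{k=1}^nu_k(M_n-M_{k-1})=-\sum_{j=1}^nd_j\xi_jU_j.$$
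For $j\ge3$, split $U_j=U_{j-1}+u_j$. The terms $d_j\xi_jU_{j-1}$ are martingale differences under $Q$, and $|d_j\xi_ju_j|\le\hat\lambda_j/(\eta ja_j)$. Equations 11, 14 and 16 now give
$$\mathbb E_Q[\mathbf 1_G(D\ln L)^2]^{1/2}\le\frac1\eta\Bigg(2+\Big(\sum_{j=3}^n\frac{A_{j-1}}{(ja_j)^2}\Big)^{1/2}+\sum_{j=3}^n\frac{\hat\lambda_j}{ja_j}\Bigg)\le\frac5{\eta a_n}.\tag{17}$$

*Step 3: integration by parts.* Let $\mathbf E$ average over both the ratings and $(p,\theta)\sim ww_h$. Put $e=\hat p_n-p$, and let $g=\tanh(tM_n)$ for $t>0$, so that $Dg=0$.

For each fixed sequence in $G$, the function $\Phi=e\,g\,L\,w\,w_h$ vanishes on the boundary of the parameter rectangle. Hence
$$0=\iint\big(\partial_p(M_n\Phi)+\partial_\theta\Phi\big)\,dp\,d\theta=\iint\Big(D\Phi+\frac\Phi{a_n+\theta}\Big)\,dp\,d\theta.$$
Using $De=-M_n$ and summing over $G$, we obtain
$$\mathbf E[\mathbf 1_GM_ng]=\mathbf E[\mathbf 1_G\,e\,g\,\Psi],\qquad\Psi=D\ln L+M_n\frac{w'}w+\frac{w_h'}{w_h}+\frac1{a_n+\theta}.$$
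Apply Cauchy–Schwarz with $|g|\le1$ and let $t\to\infty$:
$$\mathbf E[\mathbf 1_G|M_n|]\le\mathbf E[e^2]^{1/2}\,\mathbf E[\mathbf 1_G\Psi^2]^{1/2}.$$
The left-hand side is at least $c_2\hat\lambda_2\sigma/8$ by Equations 14 and 15. Since $|M_n|\le1/a_n$ and $h\le a_n$, Equations 14 and 17 give
$$\mathbf E[\mathbf 1_G\Psi^2]^{1/2}\le\sqrt{\hat\lambda_2}\,\Big(\frac5{\eta a_n}+\frac{12\sqrt{40}}{a_n}+\frac{\sqrt{40}}h+\frac1{a_n}\Big)\le\frac{C\sqrt{\hat\lambda_2}}h.$$
This proves Equation 13.

For Equation 12, fix $\theta=0$ and let $\mathbf E$ average over the ratings and $p\sim w$. Summing $\int\partial_p(eLw)\,dp=0$ over $G$ and using Equations 14–16 yields
$$\frac{\hat\lambda_2}{16}\le\mathbf E[\mathbf 1_G]=\mathbf E\Big[\mathbf 1_G\,e\,\Big(U_n+\frac{w'}w\Big)\Big]\le\mathbf E[e^2]^{1/2}\sqrt{\hat\lambda_2}\,\Big(\frac{\sqrt{A_n}}\eta+12\sqrt{40}\Big).$$
As $A_n\ge1$, the claim follows. ∎

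**Theorem A.6 (Consistency under misestimation).** *Equation 5 holds for every admissible $\hat\lambda$ and every $\epsilon\in(0,\frac12]$.*

*Proof.* If $\sum_i\hat\lambda_i/i=\infty$, the same holds for every $\lambda\in\mathcal C(\hat\lambda,\epsilon)$, and the sample mean is consistent by Lemma A.1(c).

Suppose the series converges. The case $\hat\lambda_2=0$ is covered by Theorem A.3, so let $\hat\lambda_2>0$. We have $a_\infty>0$ and may take $h=\epsilon a_\infty$ for all $n$. Then $\lambda^\theta\in\mathcal C(\hat\lambda,\epsilon)$ for every $\theta\in[0,h]$.

Assume an estimator is consistent at every $(p,\lambda^\theta)$. Clipping it to $[0,1]$ preserves consistency. By bounded convergence, the left-hand side of Equation 13 then tends to zero. But the right-hand side is at least $c_0\hat\lambda_2h^2>0$, a contradiction. ∎

**Theorem A.7 (Error of the windowed estimator).** *For all $p$, $n$, $\epsilon\in[0,\frac12]$ and $\lambda\in\mathcal C(\hat\lambda,\epsilon)$,*
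$$\mathbb E_{p,\lambda}[(\hat p_n^{\,\mathrm{win}}-p)^2]\le\frac9{4A_n(\lambda)}+128\,\epsilon^2B_n(\lambda).$$

*Proof.* The choice of $m$ ensures
$$W:=\sum_{i=m}^n\hat\lambda_i^2\ge\tfrac12A_n(\hat\lambda),\qquad\sum_{i=m+1}^n\hat\lambda_i^2\le\tfrac12A_n(\hat\lambda)\le A_m(\hat\lambda)\le m.\tag{18}$$
By Equation 1,
$$\hat p_n^{\,\mathrm{win}}-p=\frac1W\sum_{i=m}^n\hat\lambda_i\xi_i+\frac1W\sum_{i=m}^n\hat\lambda_i(\lambda_i-\hat\lambda_i)(p-\bar p_{i-1}).$$
As $\lambda_i\le\frac32\hat\lambda_i$, the first term has second moment at most $1/(4W)\le9/(8A_n(\lambda))$.

In the second term, a summand with $i=1$ vanishes. For $\max(m,2)\le i\le n$, Lemma A.1(d) with $K=\frac32$ gives $\pi_{i-1}(\lambda)\le2\pi_m(\lambda)\le16\pi_n(\lambda)$. Thus $B_{i-1}(\lambda)\le256B_n(\lambda)$, and Equation 2 gives $\mathbb E[(\bar p_{i-1}-p)^2]\le64B_n(\lambda)$. By Minkowski's inequality, the second term has second moment at most $64\epsilon^2B_n(\lambda)$. Finish with $(x+y)^2\le2x^2+2y^2$. ∎

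**Theorem A.8 (Main theorem: optimal error).** *There is an absolute $c>0$ such that Equation 4 holds for every admissible $\hat\lambda$, every $\epsilon\in[0,\frac12]$ and every $n\ge2$.*

*Proof.* The upper bound is Theorem A.7. For the lower bound we may assume $\hat\lambda_2>0$. If $\epsilon=0$, it follows from Equation 12.

Otherwise take $h=\epsilon a_n$, so that $h^2\sigma^2=\epsilon^2B_n(\hat\lambda)$. Since $\lambda^0=\hat\lambda$, the larger of the bounds in Equations 12 and 13 provides, for any estimator, some $p$ and $\theta\in[0,h]$ with
$$\mathbb E_{p,\lambda^\theta}[(\hat p_n-p)^2]\ge\tfrac12c_0\hat\lambda_2\,\rho_n(\hat\lambda,\epsilon).$$
Let $\lambda_k=\lambda_k^\theta$ for $k\le n$, and $\lambda_k=\hat\lambda_ka_n/(a_n+\theta)$ for $k>n$. This leaves the law of the first $n$ ratings unchanged. The sequence is admissible and satisfies $\hat\lambda_k/(1+\epsilon)\le\lambda_k\le\hat\lambda_k$, so $\lambda\in\mathcal C(\hat\lambda,\epsilon)$ and $A_n(\lambda)\ge\frac49A_n(\hat\lambda)$. By Lemma A.4,
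$$B_n(\lambda)=\sum_{k\le n}\Big(\frac{a_n+\theta}{k(a_k+\theta)}\Big)^2\le\tfrac94B_n(\hat\lambda).$$
Hence $\rho_n(\lambda,\epsilon)\le\frac94\rho_n(\hat\lambda,\epsilon)$, and we can take $c=2c_0/9$. ∎

**Proposition A.9 (Maximum likelihood).** *For known $\lambda$, any maximizer $p_n^*$ of the likelihood over $[0,1]$ satisfies $P(|p_n^*-p|\ge t)\le2e^{-t^2A_n/2}$ for all $t>0$. Its error is at most $4/A_n$.*

*Proof.* We use the standard Hellinger affinity argument. For $q,q'\in[0,1]$,
$$\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le\sqrt{1-(q-q')^2}\le e^{-(q-q')^2/2}.$$
For $p'=p\pm t\in[0,1]$, successive conditioning gives $\mathbb E_p\sqrt{L(p')/L(p)}\le e^{-t^2A_n/2}$. As $L$ is log-concave, $|p_n^*-p|\ge t$ implies $L(p')\ge L(p)$ for one such $p'$. Markov's inequality gives the tail bound, and integrating it gives the error bound. ∎

**Lemma A.10 (Spread of the sample mean).** *If $\sum_i\lambda_i=\infty$, then for every $p\in(0,1)$,*
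$$\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\ \sup_xP\big(|\bar p_m-x|\le\delta\sqrt{B_m}\big)=0.$$

*Proof.* Here let $d_j=1/(j\pi_j)$, $T_m=\sum_{j\le m}d_j\xi_j$ and $s_{k,m}^2=\sum_{j=k+1}^md_j^2$. Then $\bar p_m-p=\pi_mT_m$ and $\sqrt{B_m}=\pi_ms_{0,m}$.

By Lemmas A.1(c) and A.2(b), $v_j=q_j(1-q_j)$ converges almost surely to some $v_\infty>0$. Hence $e_k=\sup_{j>k}\mathbb E|v_j-v_{k+1}|\to0$.

Let $m\ge2k$, and put $t_j=d_j/s_{k,m}$ for $k<j\le m$, so that $\sum_jt_j^2=1$. The $d_j$ are nonincreasing, and $d_j\ge d_{k+1}/2$ for $k<j\le2k$. Therefore $t_j\le2/\sqrt k$.

Fix $\tau>0$ and a smooth $f$ with $\mathbf 1_{[-\tau,\tau]}\le f\le\mathbf 1_{[-2\tau,2\tau]}$. Let $\zeta_j$ be independent standard normal variables, independent of the ratings. For $y\in\mathbb R$, we apply Lindeberg's replacement method to
$$\mathbb E\,f\Big(\frac{T_k-y}{s_{k,m}}+\sum_{j=k+1}^mt_j\xi_j\Big),$$
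replacing $\xi_j$ by $\sqrt{v_{k+1}}\,\zeta_j$ in the order $j=m,\dots,k+1$.

At step $j$, condition on $r_1,\dots,r_{j-1}$ and $(\zeta_i)_{i>j}$. All other summands are then fixed. The two exchanged variables have mean zero, variances $v_j$ and $v_{k+1}$, and bounded third absolute moments. By Taylor's theorem, the expectation changes by at most $C_\tau(t_j^2e_k+t_j^3)$.

After all replacements, the argument of $f$ is normal with variance $v_{k+1}$, given $r_1,\dots,r_k$. Thus, for all $y$ and all $m\ge2k$,
$$P(|T_m-y|\le\tau s_{k,m})\le\mathbb E\min\big(1,2\tau/\sqrt{v_{k+1}}\big)+C_\tau\big(e_k+2/\sqrt k\big).$$
As $k\to\infty$, the right-hand side tends to $\mathbb E\min(1,2\tau/\sqrt{v_\infty})$. It can therefore be made arbitrarily small by choosing first $\tau$ and then $k$. With these fixed, $s_{k,m}/s_{0,m}\ge s_{k,2k}/s_{0,2k}>0$ for all $m\ge2k$. The bound thus applies to every $\delta\le\tau s_{k,2k}/s_{0,2k}$. ∎

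**Theorem A.11 (Convergence of the two-bin estimator).** *Let $\sum_i\lambda_i=\infty$ and $p\in(0,1)$. Let $m$ and $\omega$ in Equation 8 depend on $n$, with $m\to\infty$ and $\sum_{i=m+1}^n\lambda_i^2\le K^2m$ for a constant $K>0$. Then*
$$\Big(\sum_{i=m+1}^n\omega_i\lambda_i\Big)\big(\hat p_n^{\,\mathrm{bin}}-p\big)=O_P(1).$$

*Proof.* In either bin, $r_i-\bar p_{i-1}=\lambda_i(p-\bar p_{i-1})+\xi_i$. For $i>m$, Lemma A.1(a) gives
$$p-\bar p_{i-1}=\frac{\pi_{i-1}}{\pi_m}(p-\bar p_m)-\sum_{k=m+1}^{i-1}\frac{\pi_{i-1}}{k\pi_k}\xi_k,$$
where the last sum has $L^2$ norm at most $1/(2\sqrt m)$. Therefore
$$Y_j=\kappa(p-X_j)+N_j,\qquad\kappa=\sum_{i=m+1}^n\omega_i\lambda_i\frac{\pi_{i-1}}{\pi_m},$$
with the same deterministic $\kappa$ in both bins. By Lemma A.1(d), $\kappa\ge4^{-K}\sum_i\omega_i\lambda_i$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|N_j\|_2\le\frac12+\frac{\sum_i\omega_i\lambda_i}{2\sqrt m}\le\frac{1+K}2.$$
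So $N=|N_1|+|N_2|=O_P(1)$.

Let $R=|X_1-p|+|X_2-p|$ and $\Gamma=R/|X_1-X_2|$, with $\Gamma=\infty$ if $X_1=X_2$. Equation 2 gives $R=O_P(\sqrt{B_m})$. As the bins are independent, Lemma A.10 applied with $x=X_2$ then gives $\Gamma=O_P(1)$.

Put $\Delta=Y_1-Y_2=\kappa(X_2-X_1)+N_1-N_2$. When $\Gamma<\infty$, we have $\kappa R\le\Gamma(|\Delta|+N)$. If $|\Delta|<1$, it follows that
$$\kappa|\hat p_n^{\,\mathrm{bin}}-p|\le\kappa R\le\Gamma(1+N).$$
If $|\Delta|\ge1$, the terms containing $\kappa$ cancel in the numerator of $\hat p_n^{\,\mathrm{bin}}-p$, and
$$\kappa|\hat p_n^{\,\mathrm{bin}}-p|=\kappa\,\frac{|(X_2-p)N_1-(X_1-p)N_2|}{|\Delta|}\le\frac{\kappa RN}{|\Delta|}\le\Gamma N(1+N).$$
Both bounds are $O_P(1)$. ∎

**Corollary A.12 (Specific weights).** *Let $\sum_i\lambda_i^2=\infty$.*

*(a) Suppose $K^{-1}\hat\lambda_i\le\lambda_i\le K\hat\lambda_i$ for some $K$ and all $i$. With $m$ as in Section 5.1 and $\omega_i\propto\hat\lambda_i$, Equation 9 holds.*

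*(b) With $m=\lceil n/2\rceil$ and equal weights, $\hat p_n^{\,\mathrm{bin}}-p=O_P(1/(\lambda_n\sqrt n))$.*

*Proof.* (a) Equation 18 gives $m\to\infty$ and $\sum_{i=m+1}^n\lambda_i^2\le K^2m$. It also gives $\sum_{i=m+1}^n\hat\lambda_i^2\ge\frac12A_n(\hat\lambda)-1$. For large $n$ the estimator is thus well defined, and
$$\sum_i\omega_i\lambda_i\ge K^{-1}\big(\tfrac12A_n(\hat\lambda)-1\big)^{1/2}\asymp A_n(\lambda)^{1/2}.$$
Now apply Theorem A.11.

(b) Theorem A.11 applies with $K=1$, and $\sum_i\omega_i\lambda_i\ge\lambda_n\sqrt{\lfloor n/2\rfloor}$. ∎
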